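# A short proof of the regret estimate for predictive online primal-dual splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive online primal-dual methods reconstruct a moving image with one optimisation step per data frame. Their basic guarantee is the symmetric regret estimate of Dizon, Jauhiainen and Valkonen. We give a short, elementary proof of this estimate, under weaker conditions on the step lengths. It rests on the observation that the primal and dual steps minimise the same function, one variable each. We also shorten the proof of the accompanying error bound for pseudo-affine predictors.

## 1 Introduction

In image stabilisation and dynamic tomography, a reconstruction has to be ready before the next measurement comes in. A model for such tasks is a stream of objectives

$$
F_k(x)+E_k(x)+G_k(K_kx)\qquad(k=1,2,\dots),\tag{1.1}
$$

with convex $F_k$, $E_k$ and $G_k$, smooth $E_k$, and linear $K_k$. A *predictive online method* carries its current iterate over to the next frame, and there takes a single optimisation step. It is judged by its *dynamic regret* [8], the excess of its accumulated objective values over those of a class of comparison sequences.

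Valkonen [14] built such a method on the primal-dual algorithm of Chambolle and Pock [1]. Dizon, Jauhiainen and Valkonen [6] admitted arbitrary predictors and a forward step on $E_k$. Their main result, [6, Theorem 2.6], is a regret estimate that measures the iterates and the comparison sequences by the same objective. Its proof follows the testing approach [3]:

- The step is rewritten as an inclusion for a set-valued operator, in the metric of He and Yuan [9].
- The inclusion is tested against a comparison point, and expanded by the Pythagoras identity.
- The forward step is handled by one of two imported three-point smoothness inequalities, according to whether $E_k$ is strongly convex.

The nonconvex extension [7] keeps this scheme, and the recent work [10] takes its regret estimate from there.

All of these arguments pass through a one-step bound on the Lagrangian gap, of a type well known for static problems. Chambolle and Pock [2, Lemma 1] obtain such a bound by adding the growth inequalities of the two proximal subproblems and rearranging the coupling terms; see also [5]. Lu and Yang [12] need only four lines. However, they start from the inclusion, take a three-point inequality as a hypothesis for forward steps, and do not treat strong convexity. Supplying these parts leads back to the proof in [6].

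In Section 2 we regard the gap as a function of the *comparison point*. We reverse its sign, add half the squared distance to the prediction, and linearise $E_k$. The primal step minimises the resulting function in its first variable, and the dual step in its second. The one-step bound then expresses the quadratic growth of this function. As a result, we

(a) need no subdifferentials, set-valued operators, testing, or Pythagoras identity;

(b) replace both three-point inequalities, and the case distinction, by the upper and lower bounds on a Taylor remainder; and

(c) prove the theorem for a larger range of parameters.

The closest precursor is [2], from which we take the use of growth in the proximal subproblems. Subtracting the Taylor remainder of $E_k$ from the metric is familiar from Bregman formulations [11, 13]. The passage from the gap to the regret is that of [6], condensed. In Section 3, which the regret estimate does not depend on, we give a short proof of the prediction error bound [6, Theorem 3.2].

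### Notation

We keep the symbols of [6]. All spaces are real Hilbert spaces, and $\mathbb L(X;Y)$ consists of the bounded linear operators. We abbreviate $\|u\|_A^2:=\langle Au,u\rangle$ and $x^{n:m}:=(x^n,\dots,x^m)$. For a set $\mathcal X$ of sequences, $\mathcal X_{n:m}$ is the set of their segments $x^{n:m}$. The point $\operatorname{prox}_f(z)$ is the minimiser of $f+\frac12\|\cdot-z\|^2$.

We use two elementary facts. First, if $z$ minimises a proper function $f$ that is (strongly) convex with factor $\mu\ge0$, then

$$
f(p)-f(z)\ge\tfrac\mu2\|p-z\|^2\quad\text{for all } p.\tag{1.2}
$$

Indeed, $0\le f(z+t(p-z))-f(z)\le t[f(p)-f(z)]-\frac\mu2t(1-t)\|p-z\|^2$ for $t\in(0,1)$. Divide by $t$ and let $t\searrow0$.

Second, if $E$ is (strongly) convex with factor $\gamma_E\ge0$ and has an $L$-Lipschitz gradient, then

$$
\tfrac{\gamma_E}2\|p-z\|^2\le E(p)-E(z)-\langle\nabla E(z),p-z\rangle\le\tfrac L2\|p-z\|^2.\tag{1.3}
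$$

The lower bound is (1.2) for the middle expression, whose gradient vanishes at $p=z$. The upper bound follows by integrating $\langle\nabla E(z+t(p-z))-\nabla E(z),p-z\rangle\le tL\|p-z\|^2$ over $t\in[0,1]$.

## 2 The online method and its regret

We study the following method of [6], writing $u=(x,y)$ for primal-dual pairs. Without the prediction, it is the Condat–Vũ method [4, 15].

**Algorithm 1** (POPD$_2$). Given $u^0\in X_0\times Y_0$, compute for $k=1,2,\dots$

$$
\begin{aligned}
(\breve x^k,\breve y^k)&:=P_{k-1}(x^{k-1},y^{k-1}),\\
x^k&:=\operatorname{prox}_{\tau_kF_k}\bigl(\breve x^k-\tau_k\nabla E_k(\breve x^k)-\tau_kK_k^*\breve y^k\bigr),\\
y^k&:=\operatorname{prox}_{\sigma_kG_k^*}\bigl(\breve y^k+\sigma_kK_k(2x^k-\breve x^k)\bigr).
\end{aligned}
$$

Section 2.1 fixes the setting, and Section 2.2 contains the proof.

### 2.1 Assumptions and definitions

**Assumption 2.1.** For $k\ge0$, we have $K_k\in\mathbb L(X_k;Y_k)$, an arbitrary predictor $P_k:X_k\times Y_k\to X_{k+1}\times Y_{k+1}$, step lengths $\tau_k,\sigma_k>0$, a weight $\eta_k>0$, and factors $\gamma_k,\rho_k\ge0$. Moreover:

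(i) For $k\ge1$, the functions $F_k,E_k$ on $X_k$ and $G_k^*$ on $Y_k$ are proper, lower semicontinuous, and (strongly) convex with factors $\gamma_{F_k},\gamma_{E_k},\rho_k\ge0$. The gradient $\nabla E_k$ exists and is $L_k$-Lipschitz.

(ii) For $k\ge1$, there is a $\kappa_k\in(0,1]$ with

$$
\gamma_k\le\gamma_{F_k}+(1-\kappa_k)\gamma_{E_k}
\quad\text{and}\quad
\tau_k^{-1}-\sigma_k\|K_k\|^2\ge L_k+(\kappa_k^{-1}-1)\gamma_{E_k}.\tag{2.1}
$$

(iii) The comparison sequences form a bounded set $\mathcal U\subset\prod_{k\ge0}X_k\times Y_k$, with primal and dual projections $\mathcal X$ and $\mathcal Y$.

**Remark 2.2** (The original conditions). In place of (2.1), [6, Assumption 2.1] requires

$$
\gamma_k=\begin{cases}\gamma_{F_k}+\gamma_{E_k}-\kappa_kL_k,&\gamma_{E_k}>0,\\ \gamma_{F_k},&\gamma_{E_k}=0,\end{cases}
\qquad\text{and}\qquad
\tau_k^{-1}-\sigma_k\|K_k\|^2\ge\kappa_k^{-1}L_k.
$$

These imply (2.1), because $\gamma_{E_k}\le L_k$ by (1.3). (If $X_k=\{0\}$, we may take $\gamma_k=\gamma_{E_k}=0$ without changing the regret estimate.) The remaining testing parameters of [6] are $\varphi_k:=\eta_k/\tau_k$ and $\psi_k:=\eta_k/\sigma_k$. Thus Assumption 2.1 covers every case of [6].

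Distances are measured with

$$
M_k:=\begin{pmatrix}\tau_k^{-1}\mathrm{Id}&-K_k^*\\-K_k&\sigma_k^{-1}\mathrm{Id}\end{pmatrix}
\quad\text{and}\quad
\Gamma_k:=\eta_k\begin{pmatrix}\gamma_k\mathrm{Id}&0\\0&\rho_k\mathrm{Id}\end{pmatrix}.
$$

In [6], $\Gamma_k$ also has a skew-adjoint part, which does not affect its quadratic form. For $k\ge1$, Young's inequality $2\langle K_kx,y\rangle\le\sigma_k\|K_kx\|^2+\sigma_k^{-1}\|y\|^2$ and (2.1) give

$$
\|(x,y)\|_{M_k}^2\ge\bigl(L_k+(\kappa_k^{-1}-1)\gamma_{E_k}\bigr)\|x\|^2\ge0.\tag{2.2}
$$

With $Q_k:=F_k+E_k$, the Lagrangian of (1.1) is

$$
\mathcal L_k(x,y):=Q_k(x)+\langle K_kx,y\rangle-G_k^*(y).
$$

For the first $N$ frames, we set

$$
Q_{1:N}(x^{1:N}):=\sum_{k=1}^N\eta_kQ_k(x^k),\qquad
G^*_{1:N}(y^{1:N}):=\sum_{k=1}^N\eta_kG_k^*(y^k),\qquad
K_{1:N}x^{1:N}:=(\eta_kK_kx^k)_{k=1}^N.
$$

The regret in [6] refers to the objective $\mathring J_{1:N}:=Q_{1:N}+\mathring G_{1:N}\circ K_{1:N}$, where

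$$
\mathring G_{1:N}(z^{1:N}):=\sup_{\tilde y^{1:N}\in\mathcal Y_{1:N}}\bigl[\langle z^{1:N},\tilde y^{1:N}\rangle-G^*_{1:N}(\tilde y^{1:N})\bigr].
$$

It is understood that $G^*_{1:N}$ is finite somewhere on $\mathcal Y_{1:N}$, since otherwise $\mathring G_{1:N}\equiv-\infty$ and the regret is undefined. Then $\mathring G_{1:N}$ is real-valued, as $\mathcal Y_{1:N}$ is bounded and $G^*_{1:N}$ has a continuous affine minorant.

The bound involves the *prediction error*

$$
e_N(u^{0:N-1},\bar u^{0:N}):=\sum_{k=1}^N\Bigl(\tfrac12\|\breve u^k-\bar u^k\|^2_{\eta_kM_k}-\tfrac12\|u^{k-1}-\bar u^{k-1}\|^2_{\eta_{k-1}M_{k-1}+\Gamma_{k-1}}\Bigr)
$$

and the *comparison set solution discrepancy*

$$
c_N(\bar x^{1:N},y^{1:N}):=\inf_{\tilde y^{1:N}\in\mathcal Y_{1:N}}\bigl[\langle K_{1:N}\bar x^{1:N},y^{1:N}-\tilde y^{1:N}\rangle+G^*_{1:N}(\tilde y^{1:N})-G^*_{1:N}(y^{1:N})\bigr].
$$

At the iterates, $Q_k(x^k)$ and $G_k^*(y^k)$ are finite. In terms of the Lagrangians, the definitions of $\mathring J_{1:N}$ and $c_N$ therefore read

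$$
\begin{aligned}
\mathring J_{1:N}(x^{1:N})&=\sup_{\bar y^{1:N}\in\mathcal Y_{1:N}}\sum_{k=1}^N\eta_k\mathcal L_k(x^k,\bar y^k),\\
c_N(\bar x^{1:N},y^{1:N})&=\sum_{k=1}^N\eta_k\mathcal L_k(\bar x^k,y^k)-\mathring J_{1:N}(\bar x^{1:N}),
\end{aligned}\tag{2.3}
$$

the latter whenever $\mathring J_{1:N}(\bar x^{1:N})<\infty$.

### 2.2 The regret estimate

We begin with a single step of the method.

**Lemma 2.3.** *Under Assumption 2.1, Algorithm 1 satisfies, for all $k\ge1$ and $\bar u=(\bar x,\bar y)\in X_k\times Y_k$,*

$$
\eta_k\bigl[\mathcal L_k(x^k,\bar y)-\mathcal L_k(\bar x,y^k)\bigr]\le\tfrac12\|\breve u^k-\bar u\|^2_{\eta_kM_k}-\tfrac12\|u^k-\bar u\|^2_{\eta_kM_k+\Gamma_k}.
$$

*Proof.* We drop the index $k$. We may assume that $F(\bar x)$ and $G^*(\bar y)$ are finite, since otherwise the left-hand side is $-\infty$. Let $r(p):=E(p)-E(\breve x)-\langle\nabla E(\breve x),p-\breve x\rangle$, and define

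$$
\Phi(p,q):=\mathcal L(p,y)-\mathcal L(x,q)+\tfrac12\|(p,q)-\breve u\|_M^2-r(p).
$$

Its two sections through the iterate $u=(x,y)$ are

$$
\begin{aligned}
\Phi(p,y)&=F(p)+\langle\nabla E(\breve x)+K^*\breve y,p\rangle+\tfrac1{2\tau}\|p-\breve x\|^2+\text{const},\\
\Phi(x,q)&=G^*(q)-\langle K(2x-\breve x),q\rangle+\tfrac1{2\sigma}\|q-\breve y\|^2+\text{const}.
\end{aligned}
$$

These are the functions that the two proximal steps minimise, so their minimisers are $x$ and $y$. The only term of $\Phi$ that contains both variables is $-\langle Kp,q\rangle$. Hence, by (1.2),

$$
\begin{aligned}
\Phi(\bar u)-\Phi(u)&=[\Phi(\bar x,y)-\Phi(u)]+[\Phi(x,\bar y)-\Phi(u)]-\langle K(\bar x-x),\bar y-y\rangle\\
&\ge\tfrac{\tau^{-1}+\gamma_F}2\|\bar x-x\|^2+\tfrac{\sigma^{-1}+\rho}2\|\bar y-y\|^2-\langle K(\bar x-x),\bar y-y\rangle\\
&=\tfrac12\|\bar u-u\|_M^2+\tfrac{\gamma_F}2\|\bar x-x\|^2+\tfrac\rho2\|\bar y-y\|^2.
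\end{aligned}\tag{2.4}
$$

Since $\Phi(u)=\frac12\|u-\breve u\|_M^2-r(x)$, the bounds (2.2) and (1.3) give

$$
\Phi(u)+r(\bar x)\ge\tfrac{\gamma_E}2\Bigl((\kappa^{-1}-1)\|x-\breve x\|^2+\|\bar x-\breve x\|^2\Bigr)\ge\tfrac{(1-\kappa)\gamma_E}2\|\bar x-x\|^2.\tag{2.5}
$$

The last step discards the square $\frac{\gamma_E}{2\kappa}\|(1-\kappa)(x-\breve x)+\kappa(\bar x-\breve x)\|^2$. Adding (2.4) and (2.5), and using (2.1), we obtain

$$
\Phi(\bar u)+r(\bar x)\ge\tfrac12\|\bar u-u\|_M^2+\tfrac\gamma2\|\bar x-x\|^2+\tfrac\rho2\|\bar y-y\|^2.
$$

Multiplied by $\eta$, this is the claim. ∎

Summing over the frames gives the main result. By Remark 2.2, it contains [6, Theorem 2.6].

**Theorem 2.4.** *Under Assumption 2.1, for every $N\ge1$ and $u^0\in X_0\times Y_0$, the iterates of Algorithm 1 satisfy*

$$
\begin{aligned}
&\mathring J_{1:N}(x^{1:N})-\sup_{\bar x^{1:N}\in\mathcal X_{1:N}}\mathring J_{1:N}(\bar x^{1:N})\\
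&\qquad\le\sup_{\bar u^{0:N}\in\mathcal U_{0:N}}\Bigl(\tfrac12\|u^0-\bar u^0\|^2_{\eta_0M_0+\Gamma_0}+c_N(\bar x^{1:N},y^{1:N})+e_N(u^{0:N-1},\bar u^{0:N})\Bigr).
\end{aligned}
$$

*Proof.* We may assume that the supremum on the left is finite. Let $\bar u^{0:N}\in\mathcal U_{0:N}$, and put $d_k:=\frac12\|u^k-\bar u^k\|^2_{\eta_kM_k+\Gamma_k}$. Sum Lemma 2.3 with $\bar u=\bar u^k$ over $k=1,\dots,N$. The right-hand sides add up to $d_0+e_N-d_N$, and $d_N\ge0$ by (2.2). Thus, by the second identity in (2.3),

$$
\sum_{k=1}^N\eta_k\mathcal L_k(x^k,\bar y^k)\le\sum_{k=1}^N\eta_k\mathcal L_k(\bar x^k,y^k)+d_0+e_N=\mathring J_{1:N}(\bar x^{1:N})+(d_0+c_N+e_N).
$$

Take the supremum over $\mathcal U_{0:N}$. By the first identity in (2.3), the left-hand side becomes $\mathring J_{1:N}(x^{1:N})$. The right-hand side is at most the sum of the two suprema in the claim. ∎

**Remark 2.5** (The lemma cannot be avoided). Take $N=2$, and let $F_2$, $E_2$, $G_2^*$, $K_2$ and $P_1$ all be zero. Let $\mathcal U$ consist of one sequence, with $\bar u^2=0$ and with $F_1(\bar x^1)$ and $G_1^*(\bar y^1)$ finite. Then Theorem 2.4 is exactly Lemma 2.3 for $k=1$. Every proof of the theorem therefore also proves the lemma.

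**Remark 2.6** (Longer steps). Suppose $\gamma_F=0<\gamma_E$, with the index $k$ omitted. The conditions of [6] force $\tau\gamma\le\kappa(\gamma_E-\kappa L)/L\le\frac14(\gamma_E/L)^2$. Condition (2.1) admits $\kappa=\frac12$, $\gamma=\gamma_E/2$, $\tau=1/(4L)$ and $\sigma\|K\|^2\le2L$, for which $\tau\gamma=\frac18\gamma_E/L$. For ill-conditioned $E$ this is much larger. The product $\tau\gamma$ determines, through (3.1) below, how expansive the primal predictor may be.

## 3 Errors of pseudo-affine predictors

To apply Theorem 2.4, one needs a bound on $e_N$. As in [6, Section 3], suppose that the predictions and the comparison sequence obey

$$
\breve u^{k+1}=(W_kx^k+a_{k+1},\,T_ky^k+b_{k+1})
\quad\text{and}\quad
\bar u^{k+1}=(\bar W_k\bar x^k+\bar a_{k+1},\,\bar T_k\bar y^k+\bar b_{k+1}).
$$

Here $W_k,\bar W_k\in\mathbb L(X_k;X_{k+1})$ and $T_k,\bar T_k\in\mathbb L(Y_k;Y_{k+1})$. Suppose also that $\|\bar x^k\|^2\le M_{\bar x}$ and $\|\bar y^k\|^2\le M_{\bar y}$. For any $\pi_k,\tilde\pi_k>0$, we measure the mismatch of the two dynamics by

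$$
\begin{aligned}
A_k&:=(1+\pi_k)M_{\bar x}\|W_k-\bar W_k\|^2+(1+\pi_k^{-1})\|a_{k+1}-\bar a_{k+1}\|^2,\\
B_k&:=(1+\tilde\pi_k)M_{\bar y}\|T_k-\bar T_k\|^2+(1+\tilde\pi_k^{-1})\|b_{k+1}-\bar b_{k+1}\|^2.
\end{aligned}
$$

We recall $\varphi_k$ and $\psi_k$ from Remark 2.2, and put $\hat\psi_k:=\psi_k(1+\rho_k\sigma_k)$.

**Theorem 3.1.** *In this setting, for $0\le k<N$, let $\Lambda_k>\|W_k\|^2$, $\Theta_k>\|T_k\|^2$ and $C_k\ge\|\frac{\eta_k}{\eta_{k+1}}K_k-T_k^*K_{k+1}W_k\|^2$, and suppose that*

$$
\Delta_k:=\varphi_k(1+\gamma_k\tau_k)-\varphi_{k+1}\Lambda_k>0.\tag{3.1}
$$

*Pick $\beta>0$ and $\kappa\in(0,1)$, and set $\omega_k:=\eta_{k+1}^2(C_k\beta+\|K_{k+1}\|^2\|W_k\|^2)/\Delta_k$. Then $e_N(u^{0:N-1},\bar u^{0:N})\le\sum_{k=0}^{N-1}\varepsilon_{k+1}$, where*

$$
\begin{aligned}
2\varepsilon_{k+1}:={}&\Bigl(\psi_{k+1}\Theta_k-\kappa\hat\psi_k+\frac{\omega_k}\beta\Bigr)\|y^k-\bar y^k\|^2
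+\Bigl(\omega_k+\eta_{k+1}+\frac{\psi_{k+1}\Theta_k}{\Theta_k-\|T_k\|^2}\Bigr)B_k\\
&+\Bigl(\frac{\eta_{k+1}^2\|K_{k+1}\|^2\|T_k\|^2}{(1-\kappa)\hat\psi_k}+\eta_{k+1}\|K_{k+1}\|^2+\frac{\varphi_{k+1}\Lambda_k}{\Lambda_k-\|W_k\|^2}\Bigr)A_k.
\end{aligned}
$$

**Remark 3.2.** Doubling the last fraction in the coefficients of $A_k$ and $B_k$ turns $\varepsilon_{k+1}$ into the penalty $\varepsilon^\dagger_{k+1}$ of [6, Theorem 3.2]. That theorem therefore follows.

*Proof of Theorem 3.1.* We drop the index $k$, and mark the index $k+1$ by a prime. Put

$$
(p,q):=u-\bar u,\qquad v:=(W-\bar W)\bar x+a'-\bar a',\qquad w:=(T-\bar T)\bar y+b'-\bar b'.
$$

Then $\breve u'-\bar u'=(Wp+v,Tq+w)$, and Young's inequality gives $\|v\|^2\le A$ and $\|w\|^2\le B$. Twice the corresponding summand of $e_N$ is $S_1+S_2$, where

$$
\begin{aligned}
S_1&:=\varphi'\|Wp+v\|^2+\psi'\|Tq+w\|^2-\varphi(1+\gamma\tau)\|p\|^2-\hat\psi\|q\|^2,\\
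S_2&:=2\eta\langle Kp,q\rangle-2\eta'\langle K'(Wp+v),Tq+w\rangle.
\end{aligned}
$$

By the Cauchy–Schwarz inequality, $(\|W\|\|p\|+\|v\|)^2\le\Lambda\|p\|^2+\frac\Lambda{\Lambda-\|W\|^2}\|v\|^2$, and likewise for $T$. Hence

$$
S_1\le-\Delta\|p\|^2+(\psi'\Theta-\hat\psi)\|q\|^2+\frac{\varphi'\Lambda}{\Lambda-\|W\|^2}A+\frac{\psi'\Theta}{\Theta-\|T\|^2}B.
$$

Collecting the terms of $S_2$ that contain $p$, and those that contain $v$, we get

$$
S_2\le2\eta'\|p\|\bigl(\sqrt C\|q\|+\|K'\|\|W\|\|w\|\bigr)+2\eta'\|K'\|\|v\|\bigl(\|T\|\|q\|+\|w\|\bigr).
$$

By the Young and Cauchy–Schwarz inequalities, these two products are at most

$$
\Delta\|p\|^2+\omega\bigl(\beta^{-1}\|q\|^2+B\bigr)
\quad\text{and}\quad
(1-\kappa)\hat\psi\|q\|^2+\frac{\eta'^2\|K'\|^2\|T\|^2}{(1-\kappa)\hat\psi}A+\eta'\bigl(\|K'\|^2A+B\bigr),
$$

respectively. On adding the bounds, $\|p\|^2$ cancels and $S_1+S_2\le2\varepsilon'$ remains. ∎

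### Conclusions

The symmetric regret estimate comes from the quadratic growth of one function per frame, which both proximal steps minimise. Our proof uses the convexity of $E_k$ and exact gradients. We have not treated the local, nonconvex and inexact theory of [7, 10].
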